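# The Communication Requirements of Constrained Trading Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

With fully substitutable valuations and no constraints, one price per contract certifies that an outcome of a trading network is efficient. We ask which constraints leave any short certificate. Fix a network of links, each carrying $q$ distinct indivisible contracts, and a closed, convex, full-dimensional constraint on link volumes that scales with $q$. If feasibility depends only on the agents' net positions, polynomial communication finds an efficient outcome. Otherwise $2^{\Omega(\sqrt q)}$ bits are needed even to verify one. A single capacity limit between one buyer and one seller can have this effect.

Polymatroid constraints with many resources also obstruct approximation. With $n$ contracts, one buyer and one seller can need $2^{\Omega(n)}$ bits to secure a $1-\varepsilon_0$ share of the surplus, for a fixed $\varepsilon_0>0$. In supply chains of large fixed depth $d$ the same is true of a share of order $(\log d)/d$, which is within a logarithmic factor of what polynomial communication guarantees.

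## 1 Introduction

In a trading network the vertices are agents and the arcs are indivisible bilateral contracts. When utilities are quasi-linear and fully substitutable, a competitive equilibrium exists (Hatfield et al. 2013) and can be computed as a submodular flow (Candogan, Epitropou, and Vohra 2021). One price per contract then certifies efficiency, although each valuation may take exponentially many numbers to describe.

Kizilkale and Vohra (2020) add a polymatroid constraint on the contracts that may be executed, as arises when trades share infrastructure. They show that equilibrium survives in two-sided markets whose sellers have linear costs, and that it can fail with multi-sided agents. That failure concerns linear prices only. Package prices, personalized prices or some other procedure might still coordinate trade with little information. The question of this paper is whether constrained trade can be decentralized by any means at all.

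Our first contribution answers it for every convex constraint on the volumes of a fixed set of links. To each such constraint we attach an integer $r$, its *exposure*, which measures how far from the extreme volumes a shift of trade around a cycle can destroy feasibility. With $n$ contracts, the communication required for efficiency lies between $2^{\Omega(\sqrt r)}$ and $n^{O(r+1)}$ (Theorem 3.1). For a full-dimensional closed convex constraint that scales with the market, this gives a dichotomy: communication is polynomial exactly when feasibility depends only on each agent's sales minus her purchases (Corollary 3.1). The lower bound also applies to the dimension of any space of price functions that always supports an equilibrium (Corollary 3.2).

Our second contribution concerns approximate efficiency when there are many shared resources. Under a partition constraint, the simplest kind of polymatroid, $2^{\Omega(n)}$ bits can be needed to secure a fixed share $1-\varepsilon_0$ of the surplus between one buyer and one seller. In supply chains of large fixed depth $d$, they can be needed for a share of order $(\log d)/d$ (Theorem 4.1). The order of the exponent is that of reporting the valuations in full. For comparison, a greedy protocol secures a share of order $1/d$ in acyclic networks of depth $d$ under any matroid constraint (Theorem 5.1).

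We use the framework of Nisan and Segal (2006), who show that auctions need exponential communication for submodular valuations and polynomial communication for gross substitutes. Dobzinski, Ron, and Vondrák (2022) obtain an exponential bound for gross substitutes by demanding dominant strategies. We impose no incentive requirement. Kojima, Sun, and Yu (2020) characterize the constraints on one agent that preserve substitutability, which is sufficient for decentralization but not necessary.

The closest technical results count oracle queries. Doron-Arad, Kulik, and Shachnai (2024a, 2024b) and Hörsch et al. (2024) hide a solution in a paving matroid to show that exact optimization with a linear constraint or a third matroid needs exponentially many queries. For approximating $k$-matroid intersection, Hazan, Safra, and Schwartz (2006) and Lee, Svensson, and Thiery (2024) prove conditional hardness. The preprint arXiv:2612.07662 (2026) uses a matroid of Balcan and Harvey (2018) to show that polynomially many queries cannot beat the ratio $(1/4+o(1))k$. We borrow both ways of hiding a solution. A single hidden matroid gives no communication bound, however, because its owner can solve the problem alone. Our ratio is weaker than that of the preprint by a logarithmic factor, but it holds against arbitrary messages, for verification as well as search, and up to $2^{\Omega(n)}$ bits.

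Section 2 sets out the model and the tools. Section 3 treats volume constraints, and Sections 4 and 5 treat approximation.

## 2 Notation

Let $G=(N,E)$ be a directed multigraph without loops, and let $n=|E|$. Each arc is a contract, directed from its seller to its buyer, that can be executed once. An **outcome** is a set $x\subseteq E$, identified with its incidence vector. Agent $i$'s **bundle** $y^i$ has $y^i_e=x_e$ if she sells $e$ and $y^i_e=-x_e$ if she buys it. Her **net position** is $\partial_ix=\sum_e y^i_e$.

Her valuation $w_i(y^i)$ is private, finite on all bundles and $M^\sharp$-concave (fully substitutable), with $w_i(0)=0$. To count bits we take values to be integers of absolute value at most $100n^2$. Any larger bound with polynomially many bits would do. The **surplus** is $W(x)=\sum_i w_i(y^i)$.

A **constraint** is a nonempty, publicly known family of feasible outcomes. A **subcube** is a set of outcomes obtained by fixing the status of some contracts.

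DEFINITION 2.1 *A feasible outcome is* **$\alpha$-efficient** *if its surplus is at least $\alpha$ times the largest feasible surplus. It is* **efficient** *if this holds with $\alpha=1$.*

### 2.1 Background on Discrete Convexity

Write $\chi_a$ for the $a$-th unit vector.

DEFINITION 2.2 *A function $f:\mathbb Z^V\to\mathbb R\cup\{-\infty\}$ is* **M-concave** *if, for all $y,y'$ in its domain and all $a$ with $y_a>y'_a$, there is $b$ with $y_b<y'_b$ such that*
$$f(y)+f(y')\le f(y-\chi_a+\chi_b)+f(y'+\chi_a-\chi_b).$$
*It is* **$M^\sharp$-concave** *if its* **lift***, which has an extra coordinate required to equal $-\sum_a y_a$, is M-concave.*

We use four known facts. For the first two see Murota (2003, Chapter 6).

- **(F1)** $M^\sharp$-concavity is preserved by translation, by changing the sign of all coordinates, by adding a linear function, and by summing functions of disjoint sets of coordinates. Matroid rank functions are $M^\sharp$-concave, as are concave functions of $\sum_a y_a$ on a box.
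- **(F2)** M-concavity is preserved by restriction to a box, by adding a separable concave function, and by supremal convolution, provided the domains are finite and nonempty.
- **(F3)** A finite-valued set function $f$ is $M^\sharp$-concave if and only if it is submodular and, for distinct $a,b,c\notin Z$, the largest of $f(Z+a+b)+f(Z+c)$, $f(Z+a+c)+f(Z+b)$ and $f(Z+b+c)+f(Z+a)$ is attained at least twice (Reijnierse, van Gellekom, and Potters 2002).
- **(F4)** Given a point in its domain, an M-concave set function can be maximized over the bases of a matroid with polynomially many evaluations (Murota 1996).

LEMMA 2.1 *Among the outcomes in a given subcube with given net positions, one of largest surplus can be found with $\mathrm{poly}(n)$ bits of communication.*

**Proof.** Split each contract into two ends. Describe a bundle by the agent's executed selling ends together with her unexecuted buying ends. This is a translation of $y^i$, and fixing her net position fixes the size of the set. The restricted valuations therefore sum to an M-concave set function on the ends.

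The bundles form an outcome in the subcube exactly when one end of each contract is chosen, and it is the prescribed end for each fixed contract. These choices are the bases of a partition matroid. Apply (F4), with the agents answering the evaluations. ∎

### 2.2 Communication

DEFINITION 2.3 *A* **scheme** *for $\alpha$-efficiency is a set of messages, each naming a feasible outcome. Each agent accepts or rejects a message on the basis of her own valuation. At every profile some message must be accepted by all agents, and every such message must name an $\alpha$-efficient outcome. The* **cost** *of the scheme is $\log_2$ of the number of messages.*

The transcripts of a deterministic protocol form a scheme. So do the prices and outcomes of an equilibrium concept whose equilibria always exist and are efficient. Lower bounds for schemes apply to both. The next lemma is the standard fooling-set argument.

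LEMMA 2.2 *Let $\mathcal C$ be a finite set. Suppose two agents have valuations indexed by $S\subseteq\mathcal C$ and $S'\subseteq\mathcal C$ respectively, and all other valuations are fixed. Suppose there is a number $L$ such that*

- *if $S\cap S'=\emptyset$, every feasible outcome has surplus at most $L$;*
- *if $S\cap S'\ne\emptyset$, every $\alpha$-efficient outcome has surplus greater than $L$.*

*Then every scheme for $\alpha$-efficiency costs at least $|\mathcal C|-\log_2(|\mathcal C|+1)$.*

**Proof.** Consider the profiles $(S,S^c)$ with $|S|=\lfloor|\mathcal C|/2\rfloor$. There are at least $2^{|\mathcal C|}/(|\mathcal C|+1)$ of them. Suppose one message, naming $x$, is accepted at two of them, $(S,S^c)$ and $(R,R^c)$. It is then accepted at $(S,R^c)$ and at $(R,S^c)$, both of which are intersecting pairs. Hence
$$2L<W_{S,R^c}(x)+W_{R,S^c}(x)=W_{S,S^c}(x)+W_{R,R^c}(x)\le 2L,$$
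a contradiction. ∎

In this setting, once an $\alpha$-efficient outcome is known, the two agents can decide whether $S\cap S'=\emptyset$ by announcing their values for it. A randomized protocol that succeeds with probability $2/3$ therefore needs $\Omega(|\mathcal C|)-O(\log n)$ bits (Kalyanasundaram and Schnitger 1992). All our communication bounds extend to randomized protocols in this way.

## 3 Volume Constraints

Partition the contracts into **links**. The $n_\tau$ contracts of link $\tau$ have the same seller and the same buyer, but agents may value them differently. The links form a directed multigraph $H=(N,T)$, in which parallel links are allowed.

The **volume** $v_\tau(x)$ is the number of executed contracts of link $\tau$. A **volume constraint** is a convex set $P\subseteq\mathbb R^T$, and $x$ is feasible when $v(x)\in P$.

A **cycle** is the vector $\Gamma\in\{0,\pm1\}^T$ obtained by traversing a cycle of the undirected multigraph underlying $H$, with $+1$ on links crossed forwards and $-1$ on links crossed backwards. Two links joining the same agents form a cycle. Adding a cycle to a volume vector changes no net position. Conversely, the difference of two volume vectors with equal net positions is a nonnegative combination of cycles that agree with it in sign. The coefficients can be taken to be integers if the difference is integral.

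DEFINITION 3.1 *The* **exposure** *of $P$ is the largest integer $r\ge1$ for which there are a feasible volume vector $v=v(x)$ and a cycle $\Gamma$ with $v+\Gamma\notin P$ and*
$$r\le v_\tau\le n_\tau-r\quad\text{for every link }\tau\text{ of }\Gamma.$$
*If there is no such integer, the exposure is $0$.*

THEOREM 3.1 *Let $P$ be a volume constraint of exposure $r$.*

*(a) A deterministic protocol finds an efficient outcome with $n^{O(r+1)}$ bits. The implied constant depends only on $H$.*

*(b) There are absolute constants $c,r_0>0$ such that, if $r\ge r_0$, every scheme for efficiency costs at least $2^{c\sqrt r}$. This holds even if only two agents have private information.*

**Proof of (a).** Attach a record to each outcome as follows. If $v_\tau\le r$ or $v_\tau\ge n_\tau-r$, record exactly which contracts of $\tau$ are executed. Otherwise record $r+1$ executed and $r+1$ unexecuted contracts of $\tau$, and call $\tau$ *open*. Record also the net positions.

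There are $n^{O(r+1)}$ possible records. Each defines a class, consisting of the outcomes in a subcube with given net positions, and the classes cover all outcomes.

Let $v,v'$ be the volumes of two outcomes in one class, with $v\in P$. Write $v'-v$ as a sum of cycles that agree with it in sign. These cycles use only open links. Add them to $v$ one at a time. Every intermediate vector lies coordinatewise between $v$ and $v'$, so its volume on each open link is in $[r+1,n_\tau-r-1]$. By the definition of $r$, no step leaves $P$. Thus $v'\in P$.

Each class is therefore entirely feasible or entirely infeasible. Apply Lemma 2.1 to the feasible classes and keep the best outcome. ∎

For part (b) we use a family of functions that can hide one bit at each of many sets. The underlying code is that of Graham and Sloane (1980).

LEMMA 3.1 *Let $\mathcal C$ be a family of $h$-element subsets of $\{0,\dots,k-1\}$ that all have the same sum. For $S\subseteq\mathcal C$ and $\Lambda\ge1$, the set function*
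$$f_S(Z)=-\Lambda\,\bigl||Z|-h\bigr|-\mathbf 1[Z\in\mathcal C\setminus S]$$
*is $M^\sharp$-concave.*

**Proof.** Two members of $\mathcal C$ cannot differ by a single swap, since a swap changes the sum. The first term of $f_S$ makes the three sums in (F3) equal. The second term lowers at most one of them, so the largest is still attained twice.

In the inequality $f_S(Z+a)+f_S(Z+b)\ge f_S(Z)+f_S(Z+a+b)$, the second term can lower the left side only when $|Z|=h-1$, and then by at most $1$. In that case the first term supplies slack $2\Lambda$. Hence $f_S$ is submodular. ∎

**Proof of Theorem 3.1(b).** Let $v$ and $\Gamma$ attain the exposure. By convexity,
$$v+j\Gamma\notin P\quad\text{for all }j\ge1. \tag{1}$$
Put $k=\lfloor\sqrt r\rfloor$ and $h=\lfloor k/2\rfloor$, and write $\Sigma Z=\sum_{j\in Z}j$. Let $\sigma$ be the most frequent sum of an $h$-element subset of $\{0,\dots,k-1\}$, and let $\mathcal C$ consist of the $h$-element subsets with that sum. Then $|\mathcal C|\ge 2^k/(k+1)^3$.

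The idea is to make trades wind around $\Gamma$ different numbers of times, so that one constraint can tell them apart.

*Walks.* Let the traversal of $\Gamma$ begin by going from agent $A$ to agent $B$ along link $\tau_0$. For $j=0,\dots,k-1$, walk $j$ starts at $A$, goes around $\Gamma$ exactly $j$ times, and then crosses $\tau_0$ once more to end at $B$.

Give every step of every walk its own contract, taken from the link that the step crosses. This uses at most $k(k+1)/2\le r$ contracts of each link. Call the remaining contracts *spare*. The *state* of a step with contract $e$ is $x_e$ if the step goes forwards and $1-x_e$ if it goes backwards.

Each spare contract will have a target status. Let $x(Z)$ be the outcome in which the spare contracts are at their targets and the steps of walk $j$ have state $1$ exactly when $j\in Z$. Switching walk $j$ on changes the volume by $j\Gamma+\Gamma_{\tau_0}\chi_{\tau_0}$. So for $|Z|=h$ the volume of $x(Z)$ is a constant plus $(\Sigma Z)\Gamma$. Since $r\le v_\tau\le n_\tau-r$ on $\Gamma$, we can choose the targets so that
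$$v(x(Z))=v+(\Sigma Z-\sigma)\Gamma\qquad\text{whenever }|Z|=h. \tag{2}$$

*Valuations.* Put $\Lambda=2k^2+3$. Each agent's valuation is the sum of those of the following terms that belong to her.

1. The seller of a spare contract loses $\Lambda$ if it is not at its target.
2. Where two consecutive steps of a walk meet, the agent at that vertex loses $\Lambda$ if their states differ.
3. Agent $A$ receives $f_S(Z)+3\Sigma Z$, where $Z$ is the set of walks whose first step has state $1$.
4. Agent $B$ receives $f_{S'}(Z')$, where $Z'$ is the set of walks whose last step has state $1$.

An agent's terms involve disjoint coordinates of her bundle. Up to an additive constant, the state of a step equals $y^i_e$ when it leaves $i$ and $-y^i_e$ when it enters $i$. Thus term 1 is affine, and term 2 is a concave function of the sum of two coordinates. Terms 3 and 4 are $M^\sharp$-concave by Lemma 3.1. By (F1), all the valuations are $M^\sharp$-concave.

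At the empty outcome, $Z$ and $Z'$ are each empty or full. The constants that normalize $w_i(0)=0$ therefore do not depend on $S$ or $S'$, and we ignore them.

*Surplus.* An outcome that loses $\Lambda$ in some term has surplus at most $3k^2/2-\Lambda<-3$. Any other outcome is $x(Z)$ for some $Z$ with $|Z|=h$. By (1) and (2), it is feasible only if $\Sigma Z\le\sigma$. If $\Sigma Z<\sigma$, its surplus is at most $3\sigma-3$. If $Z\in\mathcal C$, it is feasible and its surplus is
$$3\sigma-\mathbf 1[Z\notin S]-\mathbf 1[Z\notin S']. \tag{3}$$
The largest surplus is thus $3\sigma$ if $S\cap S'\ne\emptyset$, and at most $3\sigma-1$ otherwise. Lemma 2.2 with $L=3\sigma-1$ completes the proof. ∎

COROLLARY 3.1 *Fix $H$ and a closed convex set $P\subseteq[0,1]^T$ with nonempty interior. Let every link carry $q$ contracts, and impose the constraint $qP$. If membership of a point of $[0,1]^T$ in $P$ depends only on its net positions, then $\mathrm{poly}(q)$ bits find an efficient outcome. Otherwise every scheme for efficiency costs $2^{\Omega(\sqrt q)}$.*

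**Proof.** In the first case the exposure is $0$.

In the second case there are $u\in P$ and $u'\in[0,1]^T\setminus P$ with the same net positions. Decompose $u'-u$ into multiples of cycles that agree with it in sign, and add these to $u$ one at a time. Some step leaves $P$, so we may assume $u'=u+\beta\Gamma$ with $\beta>0$.

Move both points slightly toward an interior point of $P$. Then $u$ is interior to $P$, the point $u'$ is still outside $P$, and both lie in the open cube. For large $q$, round $qu$ to an integer vector $v$. We have $v\in qP$ and $v+\lfloor q\beta\rfloor\Gamma\notin qP$. The segment between these points stays at distance $\Omega(q)$ from the boundary of $[0,q]^T$. The exposure is therefore $\Omega(q)$, and Theorem 3.1 applies. ∎

The lower bound can also be stated in terms of prices. A **price system** gives each agent a linear space $V_i$ of real functions of her bundle. A feasible outcome $x$ and functions $p_i\in V_i$ form an **equilibrium** if each $y^i$ maximizes $w_i-p_i$ and $x$ maximizes $\sum_ip_i$ over feasible outcomes. Linear functions give contract prices with congestion tolls. Unrestricted functions always give an equilibrium, by taking $p_i=w_i$.

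COROLLARY 3.2 *Let a volume constraint have exposure $r\ge r_0$. If a price system has an equilibrium at every profile, then some $V_i$ has dimension at least $2^{c\sqrt r}$.*

**Proof.** Use the valuations above with $S'=\mathcal C\setminus S$. By (3), every $x(Z)$ with $Z\in\mathcal C$ is efficient.

In the identity $W=\sum_i(w_i-p_i)+\sum_ip_i$, an equilibrium outcome maximizes each $w_i-p_i$ and the last sum. Every efficient outcome must therefore do the same. In particular, $w_A-p_A$ is constant on the outcomes $x(Z)$, $Z\in\mathcal C$.

On these outcomes $w_A$ equals $\mathbf 1[Z\in S]$ plus a constant. As $S$ is arbitrary, the restrictions of $V_A$ and the constant function span $\mathbb R^{\mathcal C}$. Hence $\dim V_A\ge|\mathcal C|-1$. ∎

EXAMPLE 1 *A seller and a buyer have $2q$ contracts. Half of them use a facility of capacity $\lfloor q/2\rfloor$. This is a polymatroid constraint on two parallel links, and its exposure is $\lfloor q/2\rfloor$. Every scheme for efficiency costs $2^{\Omega(\sqrt q)}$.*

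EXAMPLE 2 *Suppose a contract from $i$ to $j$ places load $\pi_{\ell i}-\pi_{\ell j}$ on resource $\ell$, and each resource has a capacity. This is the case for the lines of a linearized power grid when each agent sits at one node. Loads depend only on net positions, so the exposure is $0$. For a fixed number of agents, communication is polynomial.*

Exposure $0$ does not imply that linear prices work. Take a path of two contracts, at most one of which may be executed. The middle agent values both at $1$, either alone at $-1$, and neither at $0$, and the other agents are indifferent. An equal lottery over both contracts and neither satisfies the constraint on average and beats every feasible outcome. This rules out an equilibrium with linear prices, although the network has no cycle.

## 4 Impossibility of Approximation

In a **partition constraint**, each contract uses at most one resource and each resource can be used once. A **supply chain of depth $d$** has agents $0,\dots,d$, and every contract goes from some agent $i-1$ to agent $i$.

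THEOREM 4.1 *There are absolute constants $\varepsilon_0,C>0$ for which the following hold.*

*(a) For infinitely many $n$ there is a market with one seller, one buyer, $n$ contracts and a partition constraint in which every scheme for $(1-\varepsilon_0)$-efficiency costs $2^{\Omega(n)}$.*

*(b) For every sufficiently large $d$ there is $c_d>0$ such that, for infinitely many $n$, there is a supply chain of depth $d$ with $n$ contracts and a partition constraint in which every scheme for $(C\log d)/d$-efficiency costs at least $2^{c_dn}$. Only agents $0$ and $d$ need have private information.*

The plan is to choose the public constraint so that every large feasible set of trades lies close to one of many well separated strings. Each informed agent can then make any collection of these strings nearly worthless without affecting the others.

### 4.1 Hidden Matroids

The next lemma is a case of the construction of Balcan and Harvey (2018). We include a proof.

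LEMMA 4.1 *Let $1\le s\le K$ be integers. Let $F_z$, $z\in D$, be finitely many subsets of a finite set $\Omega$, with $|F_z\cap F_{z'}|\le s^2/(6K)$ for $z\ne z'$. There is a matroid on $\Omega$ in which every $F_z$ has rank at most $s$, and in which every set $U$ with $|U|\le K$ and $|U\cap F_z|\le s/2$ for all $z$ is independent.*

**Proof.** Put $q=\lceil 2K/s\rceil\le 3K/s$. For $J\subseteq D$ let $F(J)=\bigcup_{z\in J}F_z$ and
$$f(J)=s|J|-\sum_{z\in J}|F_z|+|F(J)|.$$
If $|J|\le 2q$, then
$$f(J)\ge s|J|-\binom{|J|}2\frac{s^2}{6K}\ge \frac{s|J|}2 .$$
Declare $U$ independent if $|U|\le K$ and $|U\cap F(J)|\le f(J)$ whenever $|J|\le2q$. Both stated properties follow, and subsets of independent sets are independent. It remains to check augmentation.

Let $U,U'$ be independent with $|U|<|U'|$. The slack $f(J)-|U\cap F(J)|$ is a modular function of $J$ plus $|F(J)\setminus U|$, so it is submodular. Call $J$ tight if $|J|\le 2q$ and its slack is zero. A tight set has $|J|<q$, since otherwise $f(J)\ge K>|U|$. By submodularity, the union of two tight sets is therefore tight. Let $J^*$ be the largest tight set.

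Since $|U'\cap F(J^*)|\le f(J^*)=|U\cap F(J^*)|$, some element of $U'\setminus U$ lies outside $F(J^*)$. Adding it to $U$ violates no condition. ∎

### 4.2 A Packing Problem

LEMMA 4.2 *There is an absolute constant $C'$ such that, for every sufficiently large $d$, there are $c'_d>0$ and arbitrarily large sets $\Omega$ of* **packages***, each using exactly $d$ resources, with the following data:*

- *a set $\mathcal C$ with $|\mathcal C|\ge2^{c'_d|\Omega|}$;*
- *a matroid $M_S$ on $\Omega$ for each $S\subseteq\mathcal C$;*
- *a number $K'\ge c'_d|\Omega|$.*

*Let $\mu(S,S')$ be the largest size of a set of packages that is independent in both $M_S$ and $M_{S'}$ and uses no resource twice. Then $\mu(S,S')\ge K'$ if $S\cap S'\neq\emptyset$, and $\mu(S,S')\le K'(C'\log d)/d$ otherwise.*

The proof combines two familiar ideas. Near-solutions of an expanding parity system form separated clusters (see, for example, Anshu, Breuckmann, and Nirkhe 2023). Random products amplify a gap (Berman and Schnitger 1992).

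**Proof.** *Step 1: separated strings.* There is an absolute $\gamma\in(0,1)$ such that, for all large even $\nu$, there is a system of $\nu/2$ parity checks on $\nu$ binary variables with the following properties. Each check has $20$ positions, each variable fills $10$ positions, and every set of $j\le\gamma\nu$ variables meets at least $7.5j$ checks. A random biregular graph provides such a system (Sipser and Spielman 1996). Such a set of variables fills exactly one position in at least $5j$ checks.

Write $|u|$ for the fraction of ones in $u\in\mathbb F_2^\nu$, and $\mathrm{viol}(u)$ for the fraction of checks on which $u$ has odd parity. Then
$$|u|\le\gamma\ \Longrightarrow\ |u|\le\mathrm{viol}(u). \tag{4}$$
Let $\mathcal C=\{u:\mathrm{viol}(u)=0\}$. It has at least $2^{\nu/2}$ members, and by (4) they are at pairwise distance greater than $\gamma$.

Fix $\lambda\in(0,\gamma/4]$ with $2^{20h_2(\lambda)}\le e^{\gamma/16}$, where $h_2$ is the binary entropy. Put $\varepsilon=\lambda/86$. Extend $\mathcal C$ to a maximal set $\mathcal Z$ of strings with $\mathrm{viol}\le21\varepsilon$ and pairwise distances greater than $\gamma$.

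If $\mathrm{viol}(u)\le 21\varepsilon$, then by maximality some $z\in\mathcal Z$ has $|u+z|\le\gamma$. By (4),
$$|u+z|\le\mathrm{viol}(u)+\mathrm{viol}(z)\le42\varepsilon. \tag{5}$$

*Step 2: tests.* Make $M$ copies of each variable, where $M$ will depend only on $d$, and put $m=M\nu$. A *labeling* gives a bit to each copy. We regard a string $z$ as the labeling that gives each copy the bit of its variable.

A *probe* consists of a random check and, independently for each of its positions, a random copy of the variable in that position. A labeling *passes* the probe if the $20$ bits have even parity. A *test* is a list of
$$t=\lceil(2/\varepsilon)\ln d\rceil$$
independent probes, and it is passed if all of them are. For a test $a$, let $\mathrm{dist}_a$ denote the fraction of its $20t$ positions at which two labelings differ.

We claim that for every labeling $\varphi$ there is $z(\varphi)\in\mathcal Z$ with
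$$\Pr_a\bigl[\varphi\text{ passes }a\text{ and }\mathrm{dist}_a(\varphi,z(\varphi))>\lambda\bigr]\le e^{-\varepsilon t}. \tag{6}$$
If $\varphi$ fails a random probe with probability greater than $\varepsilon$, any $z$ will do. Otherwise let $u$ give each variable the majority bit of its copies.

Fix a check, one of its positions, and the copies in its other positions. Exactly one bit in the remaining position passes. So the check fails with probability at least the minority share of the variable in that position. Averaging over checks and positions shows that $\varphi$ differs from $u$ on at most an $\varepsilon$ fraction of the copies. It follows that $\mathrm{viol}(u)\le\varepsilon+20\varepsilon$.

Take $z(\varphi)$ from (5). Then $\mathrm{dist}_a(\varphi,z(\varphi))$ is an average of $t$ independent variables in $[0,1]$, with mean at most $43\varepsilon=\lambda/2$. By the Chernoff bound it exceeds $\lambda$ with probability at most $e^{-\lambda t/6}\le e^{-\varepsilon t}$. This proves (6).

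The Chernoff bound also gives, for distinct $z,z'\in\mathcal Z$,
$$\Pr_a[\mathrm{dist}_a(z,z')\le\gamma/2]\le e^{-\gamma t/8}. \tag{7}$$

*Step 3: sampling.* Put
$$K=\left\lfloor \frac{dm}{3200\,t^2}\right\rfloor,\qquad s=\left\lceil\frac{4m}{\varepsilon t}\right\rceil .$$
Choose $M$ so that $Ke^{-\gamma t/8}\ge6\nu$ for large $\nu$. For large $d$ and $\nu$ we have $s\le K$, $K/s\le d/e$ and $s/K=O((\log d)/d)$.

Draw $K$ independent tests. Call a test *crowded* if the numbers of copies it shares with the other tests sum to $d$ or more. With positive probability, all of the following hold.

1. For every $\varphi$, fewer than $s$ tests satisfy the event in (6). For one $\varphi$ this fails with probability at most $(eKe^{-\varepsilon t}/s)^s\le e^{-\varepsilon ts/2}\le e^{-2m}$, and there are $2^m$ labelings.
2. For all distinct $z,z'\in\mathcal Z$, at most $2Ke^{-\gamma t/8}$ tests satisfy the event in (7). For one pair this fails with probability at most $\exp(-Ke^{-\gamma t/8}/3)\le e^{-2\nu}$, and there are at most $4^\nu$ pairs.
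3. At most half the tests are crowded. A given copy lies in a test with probability at most $20t/m$, so the sum in the definition has mean at most $K(20t)^2/m\le d/8$. Two applications of Markov's inequality give probability at least $3/4$.

Fix such a sample and discard the crowded tests. Let $K'\ge K/2$ be the number that remain.

*Step 4: packages.* A package is a pair $(a,\psi)$, where $a$ is a remaining test and $\psi$ is a labeling of its copies that passes it. Thus $K'\le|\Omega|\le2^{20t}K$. For fixed $d$, both $|\Omega|$ and $K'$ are of order $\nu$, which gives the required bounds on $|\mathcal C|$ and $K'$.

Each test has a resource that is used by all its packages. For each pair of tests $a<a'$ and each copy $b$ that they share, create two resources numbered $0$ and $1$. Of these, $(a,\psi)$ uses number $\psi(b)$ and $(a',\psi')$ uses number $1-\psi'(b)$. As no test is crowded, each package uses at most $d$ resources. Add private resources to make the number exactly $d$.

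A set of packages now uses no resource twice exactly when its tests are distinct and its labelings agree on shared copies.

*Step 5: matroids.* For $z\in\mathcal Z$ let
$$F_z=\{(a,\psi)\in\Omega:\mathrm{dist}_a(\psi,z)\le\lambda\}.$$
Each test contributes at most $2^{20t\,h_2(\lambda)}\le e^{\gamma t/16}$ packages to $F_z$. It contributes to $F_z\cap F_{z'}$ only if $\mathrm{dist}_a(z,z')\le2\lambda\le\gamma/2$. By property 2 and the choice of $t$,
$$|F_z\cap F_{z'}|\le2Ke^{-\gamma t/16}\le\frac{K}{6d^2}\le\frac{s^2}{6K}.$$
Let $M_S$ be the matroid of Lemma 4.1 for the sets $F_z$ with $z\in\mathcal Z\setminus S$.

Suppose $z\in S\cap S'$. Restricting $z$ to each remaining test gives $K'$ packages that use no resource twice. They lie in $F_z$, so at most $s^2/(6K)\le s/2$ of them lie in any other $F_{z'}$. They are therefore independent in both matroids.

Suppose instead that $S\cap S'=\emptyset$, and let $U$ be independent in both matroids and use no resource twice. The labelings in $U$ extend to a single labeling $\varphi$. By property 1, fewer than $s$ members of $U$ lie outside $F_{z(\varphi)}$. The string $z(\varphi)$ is missing from $S$ or from $S'$, so at most $s$ members lie inside. Hence $|U|\le2s=O(K'(\log d)/d)$. ∎

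### 4.3 The Markets

We use one observation twice. If $\rho,\rho'$ are matroid rank functions, the maximum of $\rho(U)+\rho'(U)-|U|$ over a family closed under subsets is the largest size of a common independent set in that family. Indeed, bases of $U$ in the two matroids share at least $\rho(U)+\rho'(U)-|U|$ elements.

**Proof of Theorem 4.1(b).** Take the data of Lemma 4.2, and let $\rho_S$ be the rank function of $M_S$. For each package $\omega$ and each $i=1,\dots,d$, create a contract $(\omega,i)$ from agent $i-1$ to agent $i$ that uses the $i$-th resource of $\omega$. Then $n=d|\Omega|$.

Agent $0$ has value $\rho_S(U)-|U|$ for selling the contracts of the packages in $U$. Agent $d$ has value $\rho_{S'}(U)$ for buying the contracts of the packages in $U$. An intermediate agent $i$ has value
$$-(|\Omega|+1)\sum_\omega|x_{(\omega,i)}-x_{(\omega,i+1)}|.$$
All are $M^\sharp$-concave by (F1).

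An outcome in which some package is only partly executed has negative surplus. By the observation, the largest surplus is $\mu(S,S')$. Apply Lemma 2.2 with $C=2C'$ and $L=K'(C'\log d)/d$. ∎

**Proof of Theorem 4.1(a).** Fix a $d$ covered by Lemma 4.2 with $(C'\log d)/d\le1/2$. For each package $\omega$, create $2d-1$ contracts from the seller to the buyer, arranged in the order
$$\omega_1,\ \omega'_1,\ \omega_2,\ \omega'_2,\ \dots,\ \omega'_{d-1},\ \omega_d .$$
Contract $\omega_i$ uses the $i$-th resource of $\omega$. Primed contracts use no resource.

A set of contracts is independent in the seller's matroid if it contains at most one member of each pair $\{\omega'_i,\omega_{i+1}\}$ and the packages whose $\omega_1$ it contains are independent in $M_S$. It is independent in the buyer's matroid if it contains at most one member of each pair $\{\omega_i,\omega'_i\}$ and the packages whose $\omega_d$ it contains are independent in $M_{S'}$.

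The buyer's value is her rank function. The seller's cost is the number of contracts sold minus her rank function. Both valuations are $M^\sharp$-concave by (F1).

A common independent set contains no two consecutive contracts of a package. It therefore contains at most $d$ of them, with equality only if it contains all the unprimed ones. The $d-1$ primed contracts are always available instead. By the observation, the largest surplus is
$$(d-1)|\Omega|+\mu(S,S').$$
Since $K'\ge c'_d|\Omega|$ and $d$ is fixed, its values in the intersecting and disjoint cases differ by a constant factor. Lemma 2.2 applies with $L=(d-1)|\Omega|+K'/2$ and a small enough $\varepsilon_0$. ∎

The market in part (a) differs from the two-sided markets of Kizilkale and Vohra (2020) only in that the seller's valuation is $M^\sharp$-concave rather than linear. It is also an instance of unweighted 3-matroid intersection. An agent can answer a rank query with $O(\log n)$ bits, so that problem has no approximation scheme that uses $2^{o(n)}$ queries.

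## 5 A Greedy Protocol

We now show that the share in Theorem 4.1(b) is right up to the logarithm.

THEOREM 5.1 *Suppose $G$ has no directed cycle, no directed path has more than $d$ arcs, and the feasible outcomes are the independent sets of a matroid. Then $\mathrm{poly}(n)$ bits find a $1/(2d+1)$-efficient outcome.*

Start from $x=\emptyset$. The *gain* of a directed path $R$ of unexecuted contracts is $W(x\cup R)-W(x)$. Among the paths with $x\cup R$ feasible, add one of largest gain. Repeat while that gain is positive. There are at most $n$ additions, and before each one every agent need only report $O(n^2)$ values.

Fix the current outcome $x$. Put $\ell(x')=\frac12\|\partial x'-\partial x\|_1$. For a subcube $Q$ and $\beta\ge0$, put
$$\Phi_\beta(Q)=\max_{x'\in Q}\ \bigl(W(x')-\beta\,\ell(x')\bigr).$$
Write $[x,z]$ for the subcube of outcomes between $x$ and $z\supseteq x$.

LEMMA 5.1 *If no directed path in $z\setminus x$ has gain greater than $g\ge0$, then $\Phi_g([x,z])=W(x)$.*

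**Proof.** Take $x'\in[x,z]$, and apply the exchange property repeatedly to each agent's lifted valuation. This splits her change of bundle into moves. Each move pairs a new sale with a new purchase, or pairs one of these with the extra coordinate. Her change in value is at most the sum of the changes that the moves would produce separately at $x$.

Following the pairs splits $x'\setminus x$ into $\ell(x')$ directed paths. Each path visits an agent at most once, so the changes along it sum to its gain. Hence $W(x')\le W(x)+g\,\ell(x')$, with equality at $x'=x$. ∎

LEMMA 5.2 *Let $Q'$ arise from $Q$ by fixing the status of one contract $e$, or by changing its fixed status. Then $\beta\mapsto\Phi_\beta(Q')-\Phi_\beta(Q)$ is $1$-Lipschitz.*

**Proof.** Each $\Phi_\beta$ is piecewise linear in $\beta$, with slope $-\ell$ at a maximizer. It suffices to show that for each maximizer in $Q$ there is a maximizer in $Q'$ whose $\ell$ differs by at most $1$. If the first lies in $Q'$ we are done. So we may assume that $e$ has opposite fixed statuses in $Q$ and $Q'$.

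Allow the two ends of $e$ to be executed separately, and let $u$ be their two bundle coordinates. Let $\Psi(u,-b)$ be the best value of $W-\beta\ell$ given $u$ and net positions $b$, with the other contracts ranging as in $Q$. This function is obtained from the lifted valuations by the operations in (F2), so it is M-concave.

Let $u,u'$ differ by one unit in one coordinate. Let $b$ be optimal for $u$, and let $b'$ be optimal for $u'$ and as close to $b$ as possible. The entries of $(u-u',\,b'-b)$ sum to zero. Suppose $b'-b$ had an entry of the same sign as the nonzero entry of $u-u'$. The exchange property would pair it with another entry of $b'-b$ and produce a closer optimum. Hence $\|b-b'\|_1=1$.

Changing both ends of $e$ therefore moves the net positions by at most $2$, and $\ell$ by at most $1$. ∎

**Proof of Theorem 5.1.** We maintain a feasible outcome $z\supseteq x$, which is initially efficient. Suppose the protocol adds a path $R$ of gain $g$. By matroid augmentation there is $J\subseteq z\setminus(x\cup R)$, with $|J|\le d$, such that $(z\cup R)\setminus J$ is feasible. Put
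$$Q=[x,z],\qquad Q'=[x\cup R,\ (z\cup R)\setminus J].$$
Lemma 5.1 gives $\Phi_g(Q)=W(x)$. Since $\ell(x\cup R)=1$, we have $\Phi_g(Q')\ge W(x)$. The subcube $Q'$ arises from $Q$ by at most $2d$ of the changes in Lemma 5.2. Therefore
$$\Phi_0(Q')\ge\Phi_0(Q)-2dg\ge W(z)-2dg.$$
Replace $z$ by an outcome of largest surplus in $Q'$.

When the protocol stops, Lemma 5.1 with $g=0$ gives $W(z)\le W(x)$. The gains sum to $W(x)$, so the largest feasible surplus is at most $(2d+1)W(x)$. ∎

## 6 Conclusion

On a fixed network of links, a full-dimensional convex constraint that scales with the market can be handled with polynomial communication exactly when it restricts only net positions. For every other such constraint, richer prices cannot restore efficiency at polynomial size. With many shared resources, even approximate efficiency can require exponentially many bits.

Two gaps remain. The logarithm of the required communication is located only between orders $\sqrt r$ and $(r+1)\log n$. The share of surplus attainable at depth $d$ with subexponential communication is located only between orders $1/d$ and $(\log d)/d$.
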